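# A Fluctuation Inequality for Alignment: The Sharp Price of Safety under Gaussian Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a policy can be optimized against a noisy reward without falling below a reference policy $\pi_0$. We assume finite prompt and response sets, unrestricted policies, and Gaussian reward noise with an arbitrary known covariance $\Sigma$. Add the penalty $\frac\beta2\|\pi-\pi_0\|_\Sigma^2$ to any continuous convex regularizer, and shift the reward so that pure noise returns $\pi_0$ on average. We prove that the true gain $G$ then satisfies $\mathbb E\,e^{-2\beta G}\le1$ for every true reward, with no restriction on the size of the update.

With a KL regularizer, the expected regret against every policy $\pi$ is at most $\frac\beta4\|\pi-\pi_0\|_\Sigma^2$ plus a dimension-free term that does not depend on $\beta$. Conversely, every rule with the same safety guarantee has worst-case regret at least $\frac\beta4\|\pi-\pi_0\|_\Sigma^2$ against every $\pi$. For a single prompt, the algorithm is also minimax among safe rules, for every covariance and reference, up to a doubly logarithmic factor.

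## 1 Introduction

Reinforcement learning from human feedback improves a language model by optimizing it against a learned reward. Errors in that reward can leave the model worse than it started (Gao et al., 2023). Banerjee, Saha and Gopalan (2024) call the probability of this outcome the *risk* of an update. Under Gaussian noise, they prove that the trust region weighted by the reward covariance has the least risk among small quadratic trust regions.

**Challenges Beyond the Local Regime.** Their theorem needs a trust region so small that no probability can change by as much as the smallest reference probability. For a language model, that quantity is exponentially small in the response length. They observe that usable radii are far larger, and that the guarantee is lost there. The theorem also makes no comparison with updates of any other form.

**Example Illustration.** The failure at large radii can be total. Take $n$ prompts, each with a good response of true reward $0$ and a bad response of true reward $-1$. Let $\Sigma=I$, and let the reference give each bad response probability $p$. The local covariance update has risk $\Phi(-\sqrt{n/2})$, where $\Phi$ is the standard normal distribution function.

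Now fix any positive radius and let $p\to0$. With probability $1-\Phi(1/\sqrt2)^n$, the observed reward prefers the bad response at some prompt. The update then puts non-vanishing mass on bad responses, while it can gain at most $p$ elsewhere. As $n$ grows, the limiting risk therefore tends to one, although the local formula tends to zero. Subtracting a multiple of the reward variance changes nothing, since all variances are equal. This leads to our question:

*Can an update of unrestricted size be safe for every true reward, and what is the least that such safety can cost?*

**Contributions.** We answer both parts in the Gaussian model with known covariance.

1. Every covariance-regularized convex update becomes safe after one shift of the reward, computed before the reward is observed. It never loses in expectation, and it loses $t$ or more with probability at most $e^{-2\beta t}$ (Theorem 1).
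2. Every rule with this guarantee pays $\frac\beta4\|\pi-\pi_0\|_\Sigma^2$ in worst-case regret against each policy $\pi$ (Theorem 2). The covariance geometry thus constrains all safe algorithms.
3. **Null-Calibrated Policy Optimization (NCPO)** attains this price against all policies at once, up to an additive term independent of $\beta$ (Theorem 3). This yields a Gaussian risk bound at any radius (Corollary 4).
4. On every instance, the additive term can be made at most a logarithmic factor larger than the minimax regret of rules that are only safe in expectation. For a single prompt, NCPO does this with a doubly logarithmic factor (Theorem 5).

The results are theoretical. They do not cover an estimated covariance or a nonconvex policy parameterization.

**Related Work.** The closest work is Banerjee et al. (2024), whose model, notion of risk and covariance penalty we adopt. Uncertainty penalties appear in Coste et al. (2024) and Hahami et al. (2026), and Huang et al. (2025) add a $\chi^2$ penalty to KL. Afrin and Shihab (2026) bound best-of-$K$ regret through evaluator covariance. Aouad et al. (2026) study the gain available from given data and KL budgets.

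Safe policy improvement usually works at a fixed confidence level, through a held-out test (Thomas et al., 2015) or pessimism (Ghavamzadeh et al., 2016; Chernozhukov et al., 2025). Barnhard et al. (2026) relate risk-averse welfare to algorithmic stability, and Even-Dar et al. (2008) study baseline protection in online learning. Our guarantee holds in expectation and at all confidence levels together, and we determine the exact coefficient of its cost.

Several ingredients are classical:

- Börgers et al. (2004) show that a learning rule that always improves must be unbiased when all actions are equally good.
- Shifting utilities to match prescribed choice probabilities is standard in discrete choice (Berry, 1994; Galichon and Salanié, 2022).
- We use the firm nonexpansiveness of proximal maps (Moreau, 1965), and Talagrand's inequality in the manner of Bobkov and Götze (1999).
- The factor $1/4$ occurs for a noiseless proximal step (Taylor et al., 2017).
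- Audibert and Bousquet (2007) combine chaining with KL bounds.

The name of our inequality refers to its resemblance to the identity of Jarzynski (1997).

## 2 Preliminaries

**Notations.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite, with $|\mathcal Y|\ge2$, and prompts have distribution $\rho>0$. We identify a policy with the vector $\pi(x,y)=\rho(x)\pi(y\mid x)$ in $\mathbb R^N$, where $N=|\mathcal X||\mathcal Y|$. The set of policies is $\Pi$, and $\mathcal T$ is the span of their differences. The reference satisfies $p_{\min}:=\min_{x,y}\pi_0(y\mid x)>0$. We write $|\cdot|$ for the Euclidean norm, $\|d\|_\Sigma^2=d^\top\Sigma d$, and

$$\mathrm{KL}(\pi\|\pi_0)=\sum_x\rho(x)\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big).$$

### 2.1 Mathematical Model

**Assumption (Gaussian reward model).** We observe $R\sim\mathcal N(r,\Sigma)$. The true reward $r\in\mathbb R^N$ is unknown and unrestricted. The covariance $\Sigma$ is known and positive definite.

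This assumption holds throughout. Errors may be correlated across both responses and prompts.

A *rule* is any measurable, possibly randomized, map from $R$ to a policy $\hat\pi$. Its gain, risk and regret against $\pi$ are

$$G=r^\top(\hat\pi-\pi_0),\qquad \mathrm{Risk}_r=\mathbb P_r(G\le0),\qquad \mathrm{Reg}_r(\pi)=r^\top\pi-\mathbb E_r\,r^\top\hat\pi .$$

The local covariance update has risk $\Phi(-z(r))$, where $z(r)=\max_{d\in\mathcal T\setminus\{0\}}r^\top d/\|d\|_\Sigma$ is assumed positive (Banerjee et al., 2024).

No rule has small risk at all rewards near zero, by Theorem 2(c) below. A guarantee for all rewards must therefore account for the size of the loss.

**Definition (Safety).** A rule is *harmless* if $\mathbb E_rG\ge0$ for all $r$. For $\beta>0$, it is *$\beta$-safe* if

$$\mathbb E_r\,e^{-2\beta G}\le1\qquad\text{for all }r. \tag{1}$$

A $\beta$-safe rule is harmless by Jensen's inequality. By Markov's inequality, it also satisfies

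$$\mathbb P_r(G\le-t)\le e^{-2\beta t}\qquad\text{for all } r \text{ and } t\ge0. \tag{2}$$

**Whitened Coordinates.** Put $\theta=\Sigma^{-1/2}r$ and $v(\pi)=\Sigma^{1/2}(\pi-\pi_0)$. Then $\Sigma^{-1/2}R=\theta+Z$ with $Z\sim\gamma:=\mathcal N(0,I)$, and

$$r^\top(\pi-\pi_0)=\theta\cdot v(\pi),\qquad \|\pi-\pi_0\|_\Sigma=|v(\pi)|.$$

With $e_{xy}$ the coordinate vectors, let $\phi_{xy}=\Sigma^{1/2}\big(e_{xy}-\sum_{y'}\pi_0(y'\mid x)e_{xy'}\big)$. Then

$$v(\pi)=\sum_{x,y}\pi(x,y)\phi_{xy},\qquad \sum_y\pi_0(y\mid x)\phi_{xy}=0. \tag{3}$$

The quantity $\sigma^2(x,y):=|\phi_{xy}|^2$ is the variance of the estimated advantage of $y$ over the reference at $x$. We set $\sigma^2(\pi)=\sum_{x,y}\pi(x,y)\sigma^2(x,y)$.

**Standard Facts.** We use four known results.

- **(F1)** For bounded $f$, $\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, with equality when $dQ\propto e^f dP$.
- **(F2)** Every law $Q$ has a coupling $Z'\sim Q$, $Z\sim\gamma$ with $\mathbb E|Z'-Z|^2\le2\,\mathrm{KL}(Q\|\gamma)$ (Talagrand, 1996).
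- **(F3)** If $f$ is $\ell$-Lipschitz and $\mathbb Ef(Z)=0$, then $\mathbb Ee^{f(Z)}\le e^{\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.5).
- **(F4)** Let $U:\mathbb R^N\to\mathbb R^N$ be Lipschitz with $\mathbb EU(Z)=0$, and let $h$ be convex. Then $\mathbb Eh(U(Z))\le\mathbb Eh\big(c_0\,DU(Z)\tilde Z\big)$, where $\tilde Z$ is an independent copy of $Z$ and $c_0=\arccos 0<2$ (Pisier, 1986, Theorem 2.2).

## 3 Safety at Any Radius

Let $\Omega:\Pi\to\mathbb R$ be continuous and convex, let $\beta>0$, and let $b\in\mathbb R^N$. Consider the rule

$$\hat\pi(R)=\arg\max_{\pi\in\Pi}\Big\{(R-b)^\top(\pi-\pi_0)-\Omega(\pi)-\frac\beta2\|\pi-\pi_0\|_\Sigma^2\Big\}. \tag{4}$$

The maximizer is unique, and it may lie on the boundary of $\Pi$.

**Definition (Calibration).** The shift $b$ is *calibrated* if $\mathbb E_0\hat\pi=\pi_0$, where $\mathbb E_0$ denotes expectation under $r=0$.

Calibration concerns only the behavior of the rule on pure noise. It turns out to control the rule at every true reward.

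**Theorem 1 (Fluctuation Inequality).** *For every continuous convex $\Omega$ and every $\beta>0$, a calibrated shift exists. For the rule (4), the following are equivalent:*

1. *The shift $b$ is calibrated.*
2. *The rule is harmless.*
3. *The rule is $\beta$-safe.*

*Proof.* Lemma A.2 gives existence and the implication from 2 to 1. Jensen's inequality gives the implication from 3 to 2. It remains to prove that 1 implies 3.

Write $\delta(u)=v(\hat\pi(\Sigma^{1/2}u))$ and $F(\theta)=\mathbb E\,\delta(\theta+Z)$, so that $G=\theta\cdot\delta(\theta+Z)$. Lemma A.1 gives

$$(u-u')\cdot\big(\delta(u)-\delta(u')\big)\ge\beta\,|\delta(u)-\delta(u')|^2. \tag{5}$$

Fix $t\in[0,1)$ and two noise vectors $\zeta,\zeta'$. Let $q=\delta(\theta+\zeta')-\delta(t\theta+\zeta)$. By (5),

$$(1-t)\,\theta\cdot q\ \ge\ \beta|q|^2-|\zeta'-\zeta|\,|q|\ \ge\ -\frac{|\zeta'-\zeta|^2}{4\beta}.$$

The right side does not involve $\theta$. Define the bounded functions

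$$f(\zeta)=-2\beta(1-t)\,\theta\cdot\delta(\theta+\zeta),\qquad g(\zeta)=-2\beta(1-t)\,\theta\cdot\delta(t\theta+\zeta).$$

We have shown that $f(\zeta')\le g(\zeta)+\frac12|\zeta'-\zeta|^2$. Take $dQ\propto e^fd\gamma$ and the coupling in (F2). By (F1),

$$\log\mathbb Ee^{f(Z)}=\mathbb Ef(Z')-\mathrm{KL}(Q\|\gamma)\le\mathbb Eg(Z)+\tfrac12\mathbb E|Z'-Z|^2-\mathrm{KL}(Q\|\gamma)\le\mathbb Eg(Z).$$

Equivalently,

$$\mathbb E_r\,e^{-2\beta(1-t)G}\le e^{-2\beta(1-t)\,\theta\cdot F(t\theta)}. \tag{6}$$

Calibration means $F(0)=0$, so $t=0$ gives (1). ∎

**Remark 1.** Suppose positivity is ignored and $\Omega=0$, $b=0$. Then (4) moves in the direction of the local covariance update, and $G\sim\mathcal N\big(z(r)^2/\beta,\ z(r)^2/\beta^2\big)$. In this case (1) is an equality. Once the constraints matter, $G$ is no longer Gaussian, but calibration preserves this identity as an inequality.

**Remark 2.** Inequality (6) does not use calibration. For any shift, (1) holds with the gain measured against $\mathbb E_0\hat\pi$. An inexact calibration therefore changes only the policy that is protected.

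## 4 The Price of Safety

The next theorem places no restriction on the form of the rule.

**Theorem 2 (Necessity of the Covariance Geometry).** *Let $\pi\ne\pi_0$ be any policy, and put $d=\pi-\pi_0$ and $D=\|d\|_\Sigma$.*

**(a)** *Every $\beta$-safe rule satisfies $\mathbb E_rG\le z(r)^2/\beta$ for all $r$, and*

$$\sup_r\mathrm{Reg}_r(\pi)\ge\frac{\beta D^2}4 .$$

**(b)** *Every rule that satisfies only the tail bound (2) has*

$$\sup_r\mathrm{Reg}_r(\pi)\ge\frac{\beta D^2}4-\frac{1+\log(2+\beta^2D^2)}{2\beta}.$$

**(c)** *Suppose $\pi_0-d$ is also a policy, and let $\Delta>0$. For every rule, there is a reward at which one of $\pi_0\pm d$ improves on $\pi_0$ by $\Delta$ and yet $\mathrm{Risk}_r\ge\Phi(-\Delta/D)$.*

*Proof of (a).* Write $\theta=\theta_1+\theta_2$, where $\theta_1$ is the orthogonal projection onto $\Sigma^{1/2}\mathcal T$. Then $|\theta_1|=z(r)$. Let $\theta'=-\theta_1+\theta_2$. Every policy has opposite gains under $\theta$ and $\theta'$, and the KL divergence between the two observation laws is $2z(r)^2$. Applying (F1) and then safety at $\theta'$ gives

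$$2\beta\,\mathbb E_\theta[\theta\cdot v(\hat\pi)]\le2z(r)^2+\log\mathbb E_{\theta'}e^{-2\beta\theta'\cdot v(\hat\pi)}\le2z(r)^2.$$

For $r=\frac\beta2\Sigma d$ we have $r^\top d=\beta D^2/2$ and $z(r)=\beta D/2$. Hence $\mathrm{Reg}_r(\pi)\ge\beta D^2/2-\beta D^2/4$. ∎

Parts (b) and (c) are proved in Appendix A.2. Part (b) shows that the coefficient $1/4$ does not depend on defining safety through an exponential moment.

## 5 Null-Calibrated Policy Optimization (NCPO)

**The Algorithm.** NCPO is the rule (4) with $\Omega=\eta\,\mathrm{KL}(\cdot\|\pi_0)$, where $\eta>0$, and a calibrated shift. It has two steps.

1. Choose $b$ to minimize the expected optimal value of (4) under $R\sim\mathcal N(0,\Sigma)$. This convex problem does not involve the observed reward.
2. Solve (4) with the observed reward.

The output is ordinary KL-regularized alignment with a shaped reward:

$$\hat\pi(y\mid x)\propto\pi_0(y\mid x)\exp\Big(\tfrac1\eta\big[R-b-\beta\Sigma(\hat\pi-\pi_0)\big](x,y)\Big).$$

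**Theorem 3 (Attaining the Price).** *For all $\beta,\eta>0$, NCPO is $\beta$-safe. For every reward $r$ and every policy $\pi$,*

$$\mathrm{Reg}_r(\pi)\le B(\pi):=\frac\beta4\|\pi-\pi_0\|_\Sigma^2+\eta\,\mathrm{KL}(\pi\|\pi_0)+\frac{\sigma^2(\pi)+\sigma^2(\pi_0)}{2\eta}. \tag{7}$$

*Moreover, for every $s>B(\pi)$,*

$$\mathbb P_r\big(r^\top\pi-r^\top\hat\pi\ge s\big)\le\exp\Big(-2\beta\big(\sqrt s-\sqrt{B(\pi)}\big)^2\Big). \tag{8}$$

The proof is in Appendix A.3. Its main step controls the implicitly defined shift. After centering at each prompt, $b(x,y)\le\sigma^2(x,y)/(2\eta)$, however rare the response and however large $\beta$.

Optimizing $\eta$ in (7) and using Theorem 2(a), we obtain, for every $\pi\neq\pi_0$ and $\beta>0$,

$$0\ \le\ \inf_{\beta\text{-safe}}\ \sup_r\ \mathrm{Reg}_r(\pi)-\frac\beta4\|\pi-\pi_0\|_\Sigma^2\ \le\ \sqrt{2\big(\sigma^2(\pi)+\sigma^2(\pi_0)\big)\,\mathrm{KL}(\pi\|\pi_0)}.$$

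The right side is independent of $\beta$ and has no explicit dependence on the number of prompts or responses.

**Corollary 4 (Risk at Any Radius).** *Fix $D,\kappa>0$, $\bar\sigma\ge\sigma(\pi_0)$ and $\Delta>4\bar\sigma\sqrt\kappa$. Run NCPO with $\eta=\bar\sigma/\sqrt\kappa$ and $\beta=(\Delta-4\bar\sigma\sqrt\kappa)/D^2$. Suppose that some policy $\pi$, unknown to the algorithm, satisfies*

$$r^\top(\pi-\pi_0)\ge\Delta,\qquad\|\pi-\pi_0\|_\Sigma\le D,\qquad \mathrm{KL}(\pi\|\pi_0)\le\kappa,\qquad\sigma(\pi)\le\bar\sigma .$$

*Then*

$$\mathbb E_rG\ge\tfrac34\Delta-\bar\sigma\sqrt\kappa,\qquad \mathrm{Risk}_r\le\exp\Big(-\frac{(\Delta-4\bar\sigma\sqrt\kappa)^2}{2D^2}\Big).$$

**Remark 3.** By Theorem 2(c), the leading exponent $\Delta^2/(2D^2)$ is optimal as $\Delta\to\infty$ whenever this class of policies contains a symmetric pair at distance $D$ from $\pi_0$. Gaussian concentration gives the plain maximizer of $R$ over the class a bound with leading exponent $\Delta^2/(8D^2)$, but that rule need not be harmless.

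**Remark 4.** Suppose errors are independent across $n$ equally likely prompts, and $\sigma(x,y)\le\bar\sigma$. Then $\|\pi-\pi_0\|_\Sigma^2\le\bar\sigma^2/n$ for every policy. Take $\beta=n/\bar\sigma$ and $\eta=\bar\sigma/\sqrt\kappa$. NCPO has regret at most $\bar\sigma(2\sqrt\kappa+1/4)$ against the whole KL ball of radius $\kappa$. For every true reward, its loss relative to $\pi_0$ exceeds $\bar\sigma\log(1/\alpha)/(2n)$ with probability at most $\alpha$.

### 5.1 Near-Optimality on Every Instance

The additive term in (7) can be loose when errors are strongly correlated. To measure the difficulty of a particular instance $(\rho,\pi_0,\Sigma)$, define

$$V_0=\inf_{\text{harmless}}\ \sup_{r,\pi}\mathrm{Reg}_r(\pi),\qquad V_\beta=\inf_{\beta\text{-safe}}\ \sup_{r,\pi}\mathrm{Reg}_r(\pi).$$

Also let $W=\mathbb E\max_\pi Z\cdot v(\pi)$ and $D_{\max}=\max_\pi\|\pi-\pi_0\|_\Sigma$.

**Theorem 5 (Instance-Wise Bound).** *For every instance and every $\beta>0$, there is a $\beta$-safe rule such that, for all $r$ and $\pi$,*

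$$\mathrm{Reg}_r(\pi)\le\frac\beta4\|\pi-\pi_0\|_\Sigma^2+80\,V_0\log_2\Big(3+\sum_x\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\Big). \tag{9}$$

*Consequently,*

$$\max\Big\{V_0,\frac{\beta D_{\max}^2}4\Big\}\le V_\beta\le\frac{\beta D_{\max}^2}4+80\,V_0\log_2\Big(3+|\mathcal X|\log\frac1{p_{\min}}\Big).$$

*For a single prompt, the rule can be taken to be NCPO with any $0<\eta\le W/\log(1/p_{\min})$. Its worst-case regret is then at most $81\,V_\beta\log_2\big(3+\log(1/p_{\min})\big)$.*

If $p_{\min}$ is exponentially small in the response length, the last factor is logarithmic in that length. For several prompts, (9) is an existence statement, because the construction uses a nearly minimax harmless rule. The proof is in Appendix A.4.

## References

- Afrin, F. and Shihab, I. F. (2026). Evaluator ensembles under reward hacking: Covariance geometry and finite-search guarantees. arXiv:2608.08002.
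- Aouad, A., El Gadarri, A. and Farias, V. F. (2026). Revisiting scaling laws for reward optimization. arXiv:2609.38526.
- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- Banerjee, D., Saha, K. and Gopalan, A. (2024). Risk-aware alignment must incorporate reward uncertainty. arXiv:2410.23726.
- Barnhard, H., Opocher, G. and Singh, R. (2026). Stable policy learning. arXiv:2609.19418.
- Berry, S. (1994). Estimating discrete-choice models of product differentiation. *RAND J. Econ.* 25.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Börgers, T., Morales, A. and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica* 72.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
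- Chernozhukov, V., Lee, S., Rosen, A. and Sun, L. (2025). Policy learning with confidence. arXiv:2502.10653.
- Coste, T., Anwar, U., Kirk, R. and Krueger, D. (2024). Reward model ensembles help mitigate overoptimization. *ICLR*.
- Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.
- Galichon, A. and Salanié, B. (2022). Cupid's invisible hand. *Rev. Econ. Stud.* 89.
- Gao, L., Schulman, J. and Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
- Ghavamzadeh, M., Petrik, M. and Chow, Y. (2016). Safe policy improvement by minimizing robust baseline regret. *NeurIPS*.
- Hahami, E., Zimmermann, Y., Zhou, R. and Benarroch Jedlicki, J. (2026). A unifying lens on reward uncertainty in RLHF. arXiv:2606.09073.
- Huang, A. et al. (2025). Correcting the mythos of KL-regularization. *ICLR*.
- Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78.
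- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
- Taylor, A., Hendrickx, J. and Glineur, F. (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27.
- Thomas, P., Theocharous, G. and Ghavamzadeh, M. (2015). High confidence policy improvement. *ICML*.

## A Proofs

### A.1 Preliminaries

In whitened coordinates, the objective in (4) is

$$J_u(\pi)=u\cdot v(\pi)-b^\top(\pi-\pi_0)-\Omega(\pi)-\frac\beta2|v(\pi)|^2 .$$

Let $p_u$ be its maximizer, and set

$$\psi(u)=J_u(p_u),\qquad\delta(u)=v(p_u),\qquad U(u)=u-\beta\delta(u),\qquad L(b)=\mathbb E\,\psi(Z).$$

By compactness and uniqueness, $p_u$ is continuous in $(u,b)$.

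Lemmas A.1, A.2(a) and A.3, and the derivation of (6), use only the representation (3) and uniqueness of $p_u$. When $\Omega=\eta\,\mathrm{KL}(\cdot\|\pi_0)$, uniqueness holds for arbitrary vectors $\phi_{xy}$ satisfying (3). Appendix A.4 uses this observation.

**Lemma A.1 (Optimality inequalities).** *For all $u,u'$ and $\pi$,*

$$\psi(u)\ge J_u(\pi)+\frac\beta2|v(\pi)-\delta(u)|^2, \tag{10}$$

$$\psi(u)\ge\psi(u')+(u-u')\cdot\delta(u')+\frac\beta2|\delta(u')-\delta(u)|^2. \tag{11}$$

*Moreover, (5) holds and $U$ is 1-Lipschitz.*

*Proof.* The function $J_u+\frac\beta2|v|^2$ is concave and $v$ is affine. So for $\lambda\in(0,1)$,

$$\psi(u)\ge J_u\big((1-\lambda)p_u+\lambda\pi\big)\ge(1-\lambda)\psi(u)+\lambda J_u(\pi)+\frac\beta2\lambda(1-\lambda)|v(\pi)-\delta(u)|^2.$$

Rearrange, divide by $\lambda$ and let $\lambda\to0$ to obtain (10). Taking $\pi=p_{u'}$ gives (11). Adding (11) to the same inequality with $u$ and $u'$ exchanged gives (5). Finally, with $q=\delta(u)-\delta(u')$,

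$$|U(u)-U(u')|^2=|u-u'|^2-2\beta(u-u')\cdot q+\beta^2|q|^2\le|u-u'|^2. \qquad ∎$$

**Lemma A.2 (Calibration).**

**(a)** *The function $L$ attains its minimum, and its minimizers are exactly the calibrated shifts.*

**(b)** *Every harmless rule, of any form, satisfies $\mathbb E_0\hat\pi=\pi_0$.*

*Proof.* (a) The function $L$ is finite and convex, and depends only on the projection of $b$ onto $\mathcal T$. Since $\pi_0>0$, the set $\Pi$ contains a ball of some radius $c>0$ around $\pi_0$ within $\pi_0+\mathcal T$. Hence, for $b\in\mathcal T$,

$$L(b)\ge\max_\pi\mathbb EJ_Z(\pi)\ge c|b|-\max_\pi\Big(\Omega(\pi)+\frac\beta2|v(\pi)|^2\Big).$$

So the minimum is attained. Because the maximizer is unique, $\psi(u)$ is differentiable in $b$ with gradient $\pi_0-p_u$. This gradient is bounded, so $\nabla L(b)=\pi_0-\mathbb Ep_Z$. The claim follows from convexity.

(b) The function $F(\theta)=\mathbb E_\theta v(\hat\pi)$ is continuous, since $v$ is bounded and Gaussian laws are continuous in total variation in their mean. Harmlessness gives $\theta\cdot F(t\theta)\ge0$ for $t>0$. Letting $t\to0$ gives $\theta\cdot F(0)\ge0$ for all $\theta$, so $F(0)=0$. Since $\Sigma$ is invertible, $\mathbb E_0\hat\pi=\pi_0$. ∎

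**Lemma A.3 (Regret decomposition).** *If $b$ is calibrated, then for all $r$ and $\pi$,*

$$\mathrm{Reg}_r(\pi)\le\frac\beta4|v(\pi)|^2+\Omega(\pi)+b^\top(\pi-\pi_0)+L(b).$$

*Proof.* Write $v=v(\pi)$, $F=F(\theta)$ and $\Psi=\mathbb E\psi(\theta+Z)$. Apply (11) with $u=Z$ and $u'=\theta+Z$, and take expectations. Jensen's inequality and $\mathbb E\delta(Z)=0$ give

$$\theta\cdot F\ge\Psi-L(b)+\frac\beta2|F|^2.$$

In the same way, (10) with $u=\theta+Z$ gives

$$\Psi\ge\theta\cdot v-b^\top(\pi-\pi_0)-\Omega(\pi)-\frac\beta2|v|^2+\frac\beta2|v-F|^2.$$

Combine the two, using $|F|^2+|v-F|^2\ge|v|^2/2$ and $\mathrm{Reg}_r(\pi)=\theta\cdot(v-F)$. ∎

### A.2 Proof of Theorem 2(b) and (c)

**Part (b).** For $\lambda\in(0,1)$, the tail bound (2) implies that, at every reward,

$$\mathbb E\,e^{-2\beta\lambda G}\le1+\int_0^\infty\lambda e^{\lambda s}e^{-s}\,ds=\frac1{1-\lambda}.$$

Take $r=\frac\beta2\Sigma d$, and put $m=2\beta\,\mathbb E_rG$ and $K=2z(r)^2=\beta^2D^2/2$. The reflection argument of part (a) gives $\lambda m\le K-\log(1-\lambda)$.

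If $m>1$, the choice $\lambda=1-1/m$ yields $m\le K+1+\log m$. Since $\log m\le m/2$, it follows that $m\le2K+2$, and hence

$$m\le K+1+\log(2K+2).$$

This bound also holds when $m\le1$. Substitute it into $\mathrm{Reg}_r(\pi)=\beta D^2/2-m/(2\beta)$.

**Part (c).** Let $r_\pm=\pm\Delta\Sigma d/D^2$. Under $r_\pm$, the policy $\pi_0\pm d$ improves on $\pi_0$ by $\Delta$. The whitened means are at distance $2\Delta/D$. By the Neyman–Pearson lemma, the two error probabilities of any test between them sum to at least $2\Phi(-\Delta/D)$.

Consider the test that selects $r_+$ when $r_+^\top(\hat\pi-\pi_0)>0$. Its error probabilities are at most $\mathrm{Risk}_{r_+}$ and $\mathrm{Risk}_{r_-}$. So one of these risks is at least $\Phi(-\Delta/D)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Safety follows from Theorem 1. Adding a constant to $b$ within a prompt does not change the objective, so we may assume that $\sum_y\pi_0(y\mid x)b(x,y)=0$ for each $x$.

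**Step 1: the value on pure noise.** Let $b'(x,y)=\sigma^2(x,y)/(2\eta)$. The calibrated shift minimizes $L$. Dropping the quadratic penalty and applying (F1) at each prompt gives

$$L(b)\le L(b')\le b'^\top\pi_0+\eta\sum_x\rho(x)\,\mathbb E\log\sum_y\pi_0(y\mid x)\,e^{(Z\cdot\phi_{xy}-b'(x,y))/\eta}.$$

Each exponential has mean one. Jensen's inequality therefore gives $L(b)\le\sigma^2(\pi_0)/(2\eta)$.

**Step 2: the shift.** By first-order optimality, $p_u$ also maximizes the objective with its quadratic term linearized at $p_u$. That problem separates over prompts, and (F1) gives

$$\frac{p_u(y\mid x)}{\pi_0(y\mid x)}=\exp\Big(\frac{U(u)\cdot\phi_{xy}-b(x,y)-c_x(u)}\eta\Big), \tag{12}$$

where

$$c_x(u)=\eta\log\sum_y\pi_0(y\mid x)\,e^{(U(u)\cdot\phi_{xy}-b(x,y))/\eta}.$$

Both $\phi$ and $b$ are centered at $x$, so $c_x(u)\ge0$ by Jensen's inequality. At $u=Z$, calibration says that the left side of (12) has mean one. Hence

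$$e^{b(x,y)/\eta}\le\mathbb E\,e^{U(Z)\cdot\phi_{xy}/\eta}.$$

Calibration also gives $\mathbb EU(Z)=0$, and $U$ is 1-Lipschitz. By (F3), the right side is at most $e^{\sigma^2(x,y)/(2\eta^2)}$. Thus $b(x,y)\le\sigma^2(x,y)/(2\eta)$, and

$$b^\top(\pi-\pi_0)=b^\top\pi\le\frac{\sigma^2(\pi)}{2\eta}.$$

Lemma A.3 and Step 1 now give (7).

**Step 3: the tail.** Write $B=B(\pi)>0$. For $t\in(0,1)$, inequality (7) at the reward $tr$ gives $\theta\cdot F(t\theta)\ge\theta\cdot v(\pi)-B/t$. Inserting this into (6),

$$\mathbb E_r\,e^{2\beta(1-t)(r^\top\pi-r^\top\hat\pi)}\le e^{2\beta(1-t)B/t}.$$

By Markov's inequality, the probability in (8) is at most $e^{-2\beta(1-t)(s-B/t)}$. The choice $t=\sqrt{B/s}$ proves (8). ∎

**Proof of Corollary 4.** Put $a=\beta D^2/4$ and $c=2\bar\sigma\sqrt\kappa$. Then $B(\pi)\le a+c$ and $\Delta=4a+2c$. Hence

$$\mathbb E_rG\ge\Delta-a-c=\tfrac34\Delta-\bar\sigma\sqrt\kappa.$$

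Also $\Delta\ge(\sqrt{a+c}+\sqrt a)^2$, so $\sqrt\Delta-\sqrt{B(\pi)}\ge\sqrt a$. The event $G\le0$ implies $r^\top\pi-r^\top\hat\pi\ge\Delta$. By (8), its probability is at most $e^{-2\beta a}=e^{-\beta^2D^2/2}$. ∎

### A.4 Proof of Theorem 5

We bound the calibrating shift using a competing harmless rule. At a cost of order $V_0$ in average shift, the competitor replaces a distribution by one whose KL bound is half as large.

**Step 1: two lower bounds.** Let $h(u)=\max_\pi u\cdot v(\pi)$, so that $W=\mathbb Eh(Z)$. Draw $\theta\sim\gamma$ and observe $X=\theta+Z$. Since $\mathbb E[\theta\mid X]=X/2$, every rule has average gain at most $\mathbb Eh(X/2)=W/\sqrt2$. The best policy has average gain $W$. Therefore $V_0\ge(1-1/\sqrt2)W$.

Also $h(u)\ge(u\cdot v(\pi))_+$ for every $\pi$, and $\mathbb E(Z\cdot v)_+\ge0.39|v|$. We conclude that

$$0<W\le4V_0,\qquad \sqrt6\,D_{\max}\le7W. \tag{13}$$

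Theorem 3 shows that $V_0$ is finite.

**Step 2: reduction to one prompt.** Let $\mathcal A$ be the set of deterministic policies $a:\mathcal X\to\mathcal Y$, and put $\phi_a=v(a)$. A policy $\pi$ defines the distribution $\pi^\otimes(a)=\prod_x\pi(a(x)\mid x)$ on $\mathcal A$, whose barycenter is $\pi$.

Fix a harmless rule $\tilde\pi$ with worst-case regret at most $2V_0$. Define

$$\nu_\theta=\mathbb E_\theta\big[\tilde\pi^\otimes\big],\qquad\mu=\tfrac12\big(\nu_0+\pi_0^\otimes\big).$$

The distribution $\mu$ is positive. By Lemma A.2(b) its barycenter is $\pi_0$, so $\sum_a\mu(a)\phi_a=0$. The regret bound for $\tilde\pi$ reads

$$h(\theta)-\sum_a\nu_\theta(a)\,\theta\cdot\phi_a\le2V_0. \tag{14}$$

Since $\mu\ge\nu_0/2$, data processing gives

$$\mathrm{KL}(\nu_\theta\|\mu)\le\mathrm{KL}(\nu_\theta\|\nu_0)+\log2\le\tfrac12|\theta|^2+\log2. \tag{15}$$

Put $\Lambda=\log(1/\min_a\mu(a))$. Run NCPO on the one-prompt problem with responses $\mathcal A$, reference $\mu$, vectors $\phi_a$ and $0<\eta\le W/\Lambda$. Output the barycenter of the resulting distribution. Its gain is $\theta\cdot\delta(\theta+Z)$, so the rule is $\beta$-safe by (6). If $|\mathcal X|=1$, then $\mu=\pi_0$ and this rule is NCPO itself.

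From now on $p_u$, $U$, $L$ and $b$ refer to this one-prompt problem, with $b^\top\mu=0$. Define the nondecreasing function

$$M(\kappa)=\sup\{b^\top\nu:\ \mathrm{KL}(\nu\|\mu)\le\kappa\}.$$

**Step 3: a comparison inequality.** The map $U$ is 1-Lipschitz and $\mathbb EU(Z)=0$. Given $Z$, the vector $DU(Z)\tilde Z$ is a centered Gaussian with covariance at most $I$. Adding independent Gaussian noise to raise that covariance to $I$ can only increase the mean of the convex function $h$. Hence (F4) gives

$$\mathbb Eh(U(Z))+\mathbb Eh(-U(Z))\le4W. \tag{16}$$

Apply (12) to two responses $a,a'$, and use $p_u(a')/\mu(a')\le e^\Lambda$. For every $u$,

$$b(a)\le b(a')+U(u)\cdot(\phi_a-\phi_{a'})+\eta\Lambda-\eta\log\frac{p_u(a)}{\mu(a)}. \tag{17}$$

Fix $\nu$ with $\mathrm{KL}(\nu\|\mu)\le\kappa$. Draw $a\sim\nu$, and then draw $Z'$ with density $u\mapsto p_u(a)/\mu(a)$ relative to $\gamma$. Calibration makes this a probability density. Moreover $\mathbb E\log\big(p_{Z'}(a)/\mu(a)\big)\ge0$, because it is an average of KL divergences.

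Had $a$ been drawn from $\mu$, the vector $Z'$ would have law $\gamma$. By data processing, its actual law has KL divergence at most $\kappa$ from $\gamma$. Couple it with $Z\sim\gamma$ by (F2), and put $w=U(Z')-U(Z)$. Then $\mathbb E|w|^2\le2\kappa$.

Take expectations in (17) at $u=Z'$, using (16) and $\eta\Lambda\le W$. For any random response $a'$,

$$b^\top\nu\le\mathbb E\,b(a')+\mathbb E\big[w\cdot(\phi_a-\phi_{a'})\big]+5W. \tag{18}$$

**Step 4: halving the divergence.** First let $\kappa=3$, and draw $a'\sim\mu$ independently of everything else. The terms involving $a'$ vanish, and $\mathbb E[w\cdot\phi_a]\le\sqrt6\,D_{\max}$. By (13),

$$M(3)\le12W.$$

Next let $\kappa>3$, and draw $a'$ from $\nu_{w/2}$ given $(a,Z,Z')$. By (14) at $\theta=w/2$, the middle term in (18) is at most $4V_0$. By (15) and convexity of KL, the law $\nu'$ of $a'$ satisfies

$$\mathrm{KL}(\nu'\|\mu)\le\tfrac18\mathbb E|w|^2+\log2\le\frac\kappa4+\log2\le\frac\kappa2.$$

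Therefore

$$M(\kappa)\le M(\kappa/2)+4V_0+5W\le M(\kappa/2)+24V_0.$$

At most $\log_2(1+\kappa)$ halvings bring $\kappa$ to $3$ or below. So for every $\kappa\ge0$,

$$M(\kappa)\le12W+24V_0\log_2(1+\kappa).$$

**Step 5: conclusion.** Apply Lemma A.3 to the comparator $\pi^\otimes$, and let $\kappa=\mathrm{KL}(\pi^\otimes\|\mu)$. We have $\eta\kappa\le\eta\Lambda\le W$ and $L(b)\le L(0)\le W$. Thus

$$\mathrm{Reg}_r(\pi)\le\frac\beta4\|\pi-\pi_0\|_\Sigma^2+14W+24V_0\log_2(1+\kappa)\le\frac\beta4\|\pi-\pi_0\|_\Sigma^2+80V_0\log_2(2+\kappa).$$

Since $\mu\ge\pi_0^\otimes/2$,

$$\kappa\le\log2+\sum_x\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big),$$

which proves (9).

Each summand is at most $\log(1/p_{\min})$, which gives the upper bound on $V_\beta$. The lower bound follows from Theorem 2(a) and the fact that $\beta$-safe rules are harmless. Combining that lower bound with (9) for $|\mathcal X|=1$ gives the final claim. ∎
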